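# Distribution of the Current in the Calogero-Sutherland Model: A Current-Contour Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the distribution of the smeared current $J=\int f j$ in the ground state of the Calogero-Sutherland model on a ring, for every coupling $\lambda>0$, as $N\to\infty$ with $f$ fixed. For a trigonometric polynomial $f$, the generating function of $J$ is exactly the partition function of a logarithmic gas on a contour, obtained by letting the ring flow along $f$ for an imaginary time. If $f$ also changes sign, we find the probability density of $J$, with vanishing relative error, throughout the range $J=O(N^2)$. Its exponent is governed by the electrical thickness of the contour, and its prefactor contains the Loewner energy. We also treat the overlap of the ground state with its image under a smooth diffeomorphism. The decay rate is given by the thickness of the welding contour if and only if that contour is star-shaped.

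---

The eigenvalues of the three circular ensembles of random matrix theory behave as a logarithmic gas on a ring at inverse temperature $\beta=1,2,4$ [1]. For every $\beta=2\lambda>0$, the same gas describes the particle positions in the ground state of the Calogero-Sutherland model (CSM) [2],

$$H=\frac12\sum_i p_i^2+\sum_{i<j}\frac{\lambda(\lambda-1)}{4\sin^2(r_{ij}/2)},\tag{1}$$

$$|0\rangle=\psi_0=Z_N^{-1/2}\prod_{i<j}|e^{ir_i}-e^{ir_j}|^\lambda .\tag{2}$$

Here $r_{ij}=r_i-r_j$, the perimeter is $2\pi$, and $\hbar=m=1$. Plain brackets $\langle\cdots\rangle$ denote the average with weight $\psi_0^2$. The particle statistics only adds a constant phase in each ordering sector and plays no role below.

The fluctuations of the density $\rho(r)$ are thus a classical problem. The current $j(r)$ is not diagonal in the positions. Nevertheless, Taniguchi, Shastry and Altshuler [3] found that at distinct points

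$$\langle0|j(r_1)\cdots j(r_n)|0\rangle=\Big[\sum_{\rm pairings}\ \prod_{(a,b)}\frac{-\lambda}{8\sin^2(r_{ab}/2)}\Big]\langle\rho(r_1)\cdots\rho(r_n)\rangle .\tag{3}$$

This has the form of Wick's theorem, and it raises a question: how are the outcomes distributed when the current is measured? The observable is

$$J=\int f(r)j(r)\,dr=\frac12\sum_i\,[p_if(r_i)+f(r_i)p_i],\tag{4}$$

with $f$ real. Its moments involve coincident points, which Eq. (3) does not cover. We shall see that $J$ is Gaussian on its typical scale $N$, but follows a geometric law with exponential tails on the scale $N^2$.

The starting point is that currents generate diffeomorphisms [4]. If $g_t$ is the flow of $\dot r=f(r)$, then

$$e^{itJ}=U_{g_t},\qquad (U_g\psi)(r_1,\dots,r_N)=\psi\big(g(r_1),\dots,g(r_N)\big)\prod_i g'(r_i)^{1/2},\tag{5}$$

and this defines $J$ as a self-adjoint operator. Complex conjugation fixes $\psi_0$ and reverses $J$, so the distribution of $J$ is even.

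Two lines of earlier work are close to ours. Fewster and Hollands [5], and Gawędzki and Kozlowski [6], computed stress-tensor statistics in conformal field theory by conformal welding. Our particles are nonrelativistic, and we make no low-energy approximation. Johansson [7], Wiegmann and Zabrodin [8], and Courteaut and Johansson [9] found the free energy of a logarithmic gas on a contour in an $N$-independent potential, including its Loewner and Dirichlet energy terms. The first gas that appears here has in addition an external charge of order $N$, and the second has a different pair interaction. To our knowledge, the distribution of $J$ in the CSM has not been found before.

By a *contour* we mean a smooth Jordan curve $\Gamma$ in the $w$ plane that separates $0$ from $\infty$. Let $F$ and $G$ map $|z|<1$ and $|z|>1$ conformally onto its two sides, with $F(0)=0$ and $G(\infty)=\infty$. Both extend smoothly to $|z|=1$, with nonzero derivative [10]. Each point of $\Gamma$ therefore carries two angles,
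$$w=F(e^{ia})=G(e^{ib}),$$
and $da/2\pi$ and $db/2\pi$ are the harmonic measures seen from $0$ and $\infty$. The *electrical thickness* [11] and the *Loewner energy* [12] of $\Gamma$ are

$$\theta=\ln\Big|\frac{G'(\infty)}{F'(0)}\Big|,\qquad I^L=\frac1\pi\int_{|z|<1}\Big|\frac{F''}{F'}\Big|^2d^2z+\frac1\pi\int_{|z|>1}\Big|\frac{G''}{G'}\Big|^2d^2z-4\theta .\tag{6}$$

For a function $u$ and a charge distribution $\nu$ on $\Gamma$, put

$$\mathcal D(u)=\frac1{2\pi}\int_{\mathbb C\setminus\Gamma}|\nabla u|^2d^2w,\qquad \mathcal E_\Gamma(\nu)=-\iint\ln|w-w'|\,d\nu\,d\nu,\tag{7}$$

where $u$ is extended to both sides as a bounded harmonic function.

Now let $f$ be a real trigonometric polynomial, and solve
$$\partial_s\gamma_s=-\tfrac i2f(\gamma_s),\qquad \gamma_0(r)=r.$$
Let $(-s_*,s_*)$ be the largest interval on which the solution exists for all real $r$. Since $\gamma_s$ is a flow, it embeds the ring in the cylinder $\mathbb C/2\pi\mathbb Z$. Hence $w=e^{i\gamma_s(r)}$ traces a contour $\Gamma_s$. We parametrize it by $x=(a+b)/2$ and set
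$$\ell=\ln|d\ln w/dx|.$$
A bar denotes the mean over $x$. Our main results are the following two.

**(A)** *Let $\lambda>0$, let $f$ be a real trigonometric polynomial, and let $|s|<s_*$. For every $N$,*

$$\langle0|e^{sJ}|0\rangle=\frac1{Z_N}\oint_{\Gamma_s}\!\cdots\oint_{\Gamma_s}\prod_{i<j}\frac{|w_i-w_j|^{2\lambda}}{|w_iw_j|^{\lambda}}\prod_i\frac{|dw_i|}{|w_i|}.\tag{8}$$

*As $N\to\infty$,*

$$\ln\langle0|e^{sJ}|0\rangle=N^2\Lambda(s)+N\Lambda_1(s)+\Lambda_0(s)+o(1),\tag{9}$$

$$\Lambda=\frac\lambda4\theta,\qquad \Lambda_1=(1-\lambda)\bar\ell,\qquad \Lambda_0=\frac{I^L}{24}+\frac{(1-\lambda)^2}{4\lambda}\mathcal D(\ell),\tag{10}$$

*with all quantities evaluated on $\Gamma_s$. The error and each of its $s$-derivatives tend to zero uniformly on compact subsets of $(-s_*,s_*)$.*

**(B)** *Suppose in addition that $f$ changes sign. Then $s_*<\infty$, $\Lambda''>0$, and every real $y$ equals $\Lambda'(s)$ for exactly one $s\in(-s_*,s_*)$. For large $N$ the current has a continuous probability density $\mathcal P_N$, and*

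$$\mathcal P_N(N^2y)=\frac{1+o(1)}{N\sqrt{2\pi\Lambda''(s)}}\exp\Big[-N^2\big(sy-\Lambda(s)\big)+N\Lambda_1(s)+\Lambda_0(s)-\frac{\Lambda_1'(s)^2}{2\Lambda''(s)}\Big]\tag{11}$$

*uniformly for $y$ in bounded sets.*

The three functions in Eq. (10) are even and vanish at $s=0$. So Eq. (11) reduces to a Gaussian of variance $N^2\Lambda''(0)$ as long as $J=o(N^{3/2})$. For large $|y|$ the rate $sy-\Lambda(s)$ grows as $s_*|y|$, with a slope independent of $\lambda$.

To prove Eq. (8), put $g_\tau=\gamma_s\circ g_t$ for $\tau=t-is/2$. The flows of $f$ and $if$ commute, so $g_\tau(r)$ is holomorphic in the strip $|{\rm Im}\,\tau|<s_*/2$. The ratio
$$R_\tau(r,r')=\frac{\sin\frac12[g_\tau(r)-g_\tau(r')]}{\sin\frac12(r-r')}$$
is continuous, never vanishes, and equals $g_\tau'(r)$ on the diagonal. It has a continuous logarithm, holomorphic in $\tau$, with $\ln R_0=0$. Therefore

$$\Psi_\tau=\psi_0\exp\Big[\lambda\sum_{i<j}\ln R_\tau(r_i,r_j)+\frac12\sum_i\ln R_\tau(r_i,r_i)\Big]\tag{12}$$

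is a holomorphic $L^2$-valued function on the strip. For real $\tau$ it equals $e^{i\tau J}\psi_0$.

If $\Pi$ is the spectral projection of $J$ on a bounded interval, analytic continuation gives $\Pi\Psi_\tau=e^{i\tau J}\Pi\psi_0$ on the whole strip. Letting $\Pi\to1$, we get $e^{sJ/2}\psi_0=\Psi_{-is/2}$. The squared norm of this vector is Eq. (8), because
$$|2\sin\tfrac12(\gamma-\gamma')|=|w-w'|/|ww'|^{1/2}.$$

We next change variables in Eq. (8) to $x$. The kernel
$$W(x,x')=\ln\frac{|w(x)-w(x')|}{|w(x)w(x')|^{1/2}\,|e^{ix}-e^{ix'}|}$$
is smooth, and $W(x,x)=\ell(x)$. For $w\in\Gamma_s$, the mean value property gives the following averages over $w'$:

- $\ln|w-w'|$ has mean $\ln|w|$ under $da/2\pi$, and $\ln|G'(\infty)|$ under $db/2\pi$.
- $\ln|w'|$ has mean $\ln|F'(0)|$ under $da/2\pi$, and $\ln|G'(\infty)|$ under $db/2\pi$.

Since $dx=(da+db)/2$, the dependence on $w$ cancels:

$$\int_0^{2\pi}W(x,x')\frac{dx'}{2\pi}=\frac\theta4\qquad\text{for every }x.\tag{13}$$

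Let $\nu=\sum_i\delta_{x_i}-N\,dx/2\pi$. Then Eq. (8) becomes an exact average over the undeformed ensemble,

$$\langle0|e^{sJ}|0\rangle=\Big\langle e^{\lambda\sum_{i,j}W(x_i,x_j)+(1-\lambda)\sum_i\ell(x_i)}\Big\rangle=e^{N^2\Lambda+N\Lambda_1}\langle e^Y\rangle,\tag{14}$$

where
$$Y=\lambda\iint W\,d\nu\,d\nu+(1-\lambda)\int\ell\,d\nu .$$

To evaluate $\langle e^Y\rangle$, let $e_n(x)$ run over the functions $k^{-1/2}\cos kx$ and $k^{-1/2}\sin kx$, $k\ge1$. Give a neutral charge $\nu$ the coordinates $X_n=\int e_n\,d\nu$. Then

$$-\iint\ln|e^{ix}-e^{ix'}|\,d\nu\,d\nu=|X|^2,\qquad \iint W\,d\nu\,d\nu=X\cdot\mathsf WX,\qquad \int u\,d\nu=\mathsf u\cdot X.\tag{15}$$

For smooth $W$ and $u$, the entries of $\mathsf W$ and $\mathsf u$ decay faster than any power of $k$.

We claim the following for any smooth real symmetric $W$ with $1-\mathsf W>0$, and any smooth real $u$. The variable $Y=\lambda X\cdot\mathsf WX+\mathsf u\cdot X$ satisfies

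$$\langle e^Y\rangle\to\det(1-\mathsf W)^{-1/2}\exp\Big[\frac1{4\lambda}\mathsf u\cdot(1-\mathsf W)^{-1}\mathsf u\Big],\tag{16}$$

and $\langle e^{pY}\rangle$ stays bounded for some $p>1$. Also, every moment of $Y$ stays bounded, even without the positivity assumption. These bounds are uniform over compact families of $(W,u)$.

The proof of the claim rests on the estimate

$$\langle e^{\mathsf h\cdot X}\rangle\le\exp\big[(1+\delta_N)|\mathsf h|^2/4\lambda\big],\qquad\delta_N\to0,\tag{17}$$

valid for all real vectors $\mathsf h$ supported on modes $k\le\sqrt N$. We derive it from Jack polynomials, following the approach of Jiang and Matsumoto to moments [13].

Write $\mathsf h\cdot X=2\,{\rm Re}\sum_kt_k\rho_k$ with $\rho_k=\sum_je^{ikx_j}$, so that $\sum_kk|t_k|^2=|\mathsf h|^2/4$. Expand
$$\exp\sum_kt_k\rho_k=\sum_\kappa c_\kappa P_\kappa$$
in Jack polynomials of parameter $1/\lambda$. We normalize them in the scalar product for which the monomials $\prod_k\rho_k^{m_k}$ are orthogonal with squared norm $\prod_k m_k!\,(k/\lambda)^{m_k}$. This normalization gives
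$$\sum_\kappa|c_\kappa|^2q^{|\kappa|}=\exp\Big(\lambda^{-1}\sum_kkq^k|t_k|^2\Big).$$
By Ref. [14], the $P_\kappa$ are also orthogonal under $\psi_0^2$. They vanish if $\kappa$ has more than $N$ rows, and otherwise

$$\langle|P_\kappa|^2\rangle=\prod_{(i,j)\in\kappa}\Big[1+\frac{\lambda-1}{\lambda(N-i)+j}\Big].\tag{18}$$

For $\lambda\le1$ this product is at most 1. For $\lambda>1$ its logarithm is at most
$$(\lambda-1)\sum_{i=1}^N\frac{\kappa_i}{N-i+1}\le\epsilon_N|\kappa|,\qquad \epsilon_N=(\lambda-1)\frac{1+\ln N}N .$$
Here we used Chebyshev's sum inequality, as $\kappa_i$ decreases with $i$ while $1/(N-i+1)$ increases. Taking $q=e^{\epsilon_N}$ gives Eq. (17), since $\epsilon_N\sqrt N\to0$.

For fixed $\kappa$, the product (18) tends to 1. By dominated convergence, $\langle e^{\mathsf h\cdot X}\rangle\to e^{|\mathsf h|^2/4\lambda}$ for each finitely supported $\mathsf h$. Thus the $X_n$ converge in law to independent Gaussians of variance $1/2\lambda$.

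We can now prove the claim. Since $|X_n|\le N$, dropping the modes $k>\sqrt N$ changes $Y$ by a deterministic $o(1)$. By Eq. (17), each moment of the remaining $X_n$ is bounded uniformly in $n$ and $N$. So all moments of $Y$ are bounded, and the modes $k>K$ contribute an amount that vanishes in $L^2$ as $K\to\infty$, uniformly in $N$. Hence $Y$ converges in law to the same function of the limiting Gaussians.

Let $\mathsf W_+$ be the positive part of the truncated matrix. Its trace is bounded and its norm is bounded away from 1. We linearize by a standard Gaussian vector $\xi$, as in Ref. [7]:
$$e^{q\lambda X\cdot\mathsf W_+X}=E_\xi\exp\big(\sqrt{2q\lambda}\;\xi\cdot\mathsf W_+^{1/2}X\big).$$
Then Eq. (17) gives
$$\langle e^{q\lambda X\cdot\mathsf W_+X}\rangle\le\det[1-q(1+\delta_N)\mathsf W_+]^{-1/2},$$
which stays bounded for $q$ slightly above 1. Hölder's inequality and Eq. (17) handle the linear term, so $\langle e^{pY}\rangle$ stays bounded for $1<p<q$. Therefore $e^Y$ is uniformly integrable, and Eq. (16) is the limiting Gaussian integral.

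It remains to identify the terms in Eq. (16). For a smooth parametrized Jordan curve $w(x)$, let $\mathsf C[w]$ be the matrix of the form $\mathcal E_\Gamma$ on neutral charges. In Eq. (14) we have $1-\mathsf W=\mathsf C[w]$.

The entries of $\mathsf C-1$ decay rapidly, so any null vector of $\mathsf C$ would be a smooth charge. The logarithmic energy of a nonzero smooth neutral charge is positive. Hence $\mathsf C$ is positive with a bounded inverse. Moreover,

$$\mathsf u\cdot\mathsf C[w]^{-1}\mathsf u=\max_\nu\Big[2\int u\,d\nu-\mathcal E_\Gamma(\nu)\Big]=\mathcal D(u),\tag{19}$$

because the maximizer is the neutral charge whose potential on $\Gamma$ is $u$ plus a constant.

A change of parameter $x\mapsto h(x)$ acts on charges by a bounded invertible matrix $\Phi$. It satisfies
$$\mathsf C[w\circ h]=\Phi^T\mathsf C[w]\Phi,\qquad \mathsf C[e^{ih}]=\Phi^T\Phi.$$
The matrix $\Phi$ preserves the form $\int v\,d\tilde v$ on charges $dv$ and $d\tilde v$ [15]. This form has matrix $\mathsf S/\pi$, where $\mathsf S$ rotates each cosine-sine pair by a right angle. From $\Phi^T\mathsf S\Phi=\mathsf S$ and $\mathsf S^2=-1$ we obtain

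$$\mathsf S\,\mathsf C[e^{ih}]\,\mathsf S^{-1}=\mathsf C[e^{ih}]^{-1},\qquad\text{so}\qquad\det\mathsf C[e^{ih}]=1.\tag{20}$$

Thus $\det\mathsf C[w]$ does not depend on the parametrization. For $w=G(e^{ix})$ it is the Fredholm determinant $\det(1-BB^*)$ of the Grunsky operator $B$, whose value is known (Ref. [12], and Sec. 1 of Ref. [9]):

$$\det\mathsf C[w]=e^{-I^L/12}.\tag{21}$$

Equations (14), (16), (19) and (21) prove Eq. (9) for each $s$.

For the derivatives, note first that $W$ and $\ell$ are smooth in $s$. Indeed, written in the fixed parameter $r$, Eq. (13) is a linear equation for the neutral charge $(dx-dr)/2\pi$. Its matrix is the invertible $\mathsf C$, and its data are smooth in $s$ and rapidly decaying. So $dx/dr$ is jointly smooth in $r$ and $s$.

Each $s$-derivative of $\langle e^Y\rangle$ is the average of $e^Y$ times a polynomial in the derivatives of $Y$. By Hölder's inequality and the bounds following Eq. (16), it is locally bounded in $s$, uniformly for large $N$. The Arzelà-Ascoli theorem turns pointwise convergence into locally uniform convergence of all derivatives. This proves (A).

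To prove (B), let $r_0$ be a real zero of $f$. It is fixed by the flow. If $s_*$ were infinite, then for $f(r)\ne0$ the function $\tau\mapsto e^{ig_\tau(r)}$ would be entire and nonconstant, and would omit both $0$ and $e^{ir_0}$. Picard's theorem forbids this.

As $s\uparrow s_*$ we have $\max_r|{\rm Im}\,\gamma_s(r)|\to\infty$, since otherwise the flow could be continued. Meanwhile $\Gamma_s$ always passes through $e^{ir_0}$. Koebe's theorem, applied to $F(z)$ and $1/G(1/z)$, gives
$$\theta\ge\ln\frac{\max_{\Gamma_s}|w|}{16\min_{\Gamma_s}|w|}\longrightarrow\infty .$$
The function $\Lambda$ is even and convex, being a limit of such functions. Hence $\Lambda'$ takes every real value.

Consider now the normalized state $\psi_s\propto e^{sJ/2}\psi_0$ and the characteristic function
$$\chi(t)=\langle\psi_s|e^{itJ}|\psi_s\rangle.$$
From here on $s$ lies in a compact subset of $(-s_*,s_*)$, $N$ is large, and $c,C>0$ are constants independent of $s$ and $N$.

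In the variables $x_i$, the distribution $|\psi_s|^2$ is the circular ensemble weighted by $e^Y/\langle e^Y\rangle$. This weight is bounded in $L^p$. Let $\mu=dx/2\pi$, viewed as a measure in $r$. Hölder's inequality and Eq. (17) give

$$\int|\psi_s|^2e^{v\sum_ih(r_i)}\le C\exp\Big(vN\!\int h\,d\mu+Cv^2\Big)\tag{22}$$

for all real $v$ and all $h$ in a bounded subset of $C^\infty$. The modes $k>\sqrt N$ contribute at most $C|v|$ to the exponent, which has been absorbed.

Since $f$ changes sign, there is a smooth $\eta>0$ with $\int f\eta\,dr=0$. Choose a periodic $h$ with $h'=f\eta$. Then $h$ increases along the flow, at rate $f^2\eta$. For $t\ge0$ and $t_1=\min(t,1)$, it follows that
$$h\circ g_{-t}\le h\circ g_{-t_1},\qquad \int(h-h\circ g_{-t_1})\,d\mu\ge ct_1.$$
For $v\ge0$, the Cauchy-Schwarz inequality and Eq. (22) now give
$$|\chi(t)|^2\le\int|\psi_s|^2e^{-v\sum h(r_i)}\int|\psi_s|^2e^{v\sum h(g_{-t}(r_i))}\le Ce^{-cvNt_1+Cv^2}.$$
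Optimizing over $v$, and using $\chi(-t)=\overline{\chi(t)}$, we find

$$|\chi(t)|\le Ce^{-cN^2\min(t^2,1)}.\tag{23}$$

We also need decay at large $t$. Let $d$ be the highest order of a real zero of $f$, and let $A_\delta$ be the $\delta$-neighborhood of the real zeros. Outside $A_\delta$ we have $|f|\ge c\delta^d$. So for $\delta=C|t|^{-1/d}$, the map $g_t$ sends the complement of $A_\delta$ into $A_\delta$. Cauchy-Schwarz on these two sets yields
$$\int_0^{2\pi}\sqrt{g_t'}\,dr\le C|t|^{-1/2d}\qquad(|t|\ge1).$$
Also $|\psi_s|\le e^{CN^2}$ pointwise, by Eq. (12) and the Jensen bounds $Z_N\ge1$ and $\langle0|e^{sJ}|0\rangle\ge1$. Hence $|\chi(t)|\le e^{CN^2}|t|^{-N/2d}$. A geometric mean with Eq. (23), giving this last bound a small fixed weight, shows that

$$|\chi(t)|\le Ce^{-cN^2}t^{-2}\qquad(|t|\ge1).\tag{24}$$

Thus $\chi$ is integrable, $J$ has a continuous density, and Fourier inversion gives
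$$\frac{e^{sN^2y}\,\mathcal P_N(N^2y)}{\langle0|e^{sJ}|0\rangle}=\frac1{2\pi N}\int_{-\infty}^\infty\chi(t/N)\,e^{-iNyt}\,dt .$$

Take $y=\Lambda'(s)$. By (A), the first two cumulants of $(J-N^2y)/N$ in the state $\psi_s$ tend to $\Lambda_1'$ and $\Lambda''$, and the higher ones tend to zero. So the integrand converges to $\exp(it\Lambda_1'-\Lambda''t^2/2)$. This remains true along any convergent sequence of values of $s$.

Comparison with Eq. (23) shows that $\Lambda''>0$. Equations (23) and (24) justify passing to the limit in the integral. The resulting Gaussian integral, together with Eq. (9), is Eq. (11). This proves (B).

The mapping extends to real times, where $f$ need only be smooth. More generally, let $g$ be any smooth orientation-preserving diffeomorphism of the ring. By conformal welding [16], there is a contour $\Gamma$, unique up to rotation and scaling, whose two angles are related by $b=g(a)$. Every contour arises in this way. We call $\Gamma$ star-shaped if $d\arg w/da\ge0$ everywhere.

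**(C)** *For every $\lambda>0$ and every such $g$, the following limit exists and obeys*

$$\lim_{N\to\infty}N^{-2}\ln\langle0|U_g|0\rangle\le-\frac\lambda4\theta,\tag{25}$$

*with equality if and only if $\Gamma$ is star-shaped. If $d\arg w/da>0$ everywhere, take $x=\arg w$ as parameter and put $\tilde\ell=\frac12\ln\big(\frac{da}{dx}\frac{db}{dx}\big)$. Then*

$$\ln\langle0|U_g|0\rangle=-\frac\lambda4N^2\theta+(1-\lambda)N\!\int\tilde\ell\,\frac{dx}{2\pi}-\frac{I^L}{24}+\frac{(1-\lambda)^2}{4\pi^2\lambda}\mathcal E_\Gamma(d\tilde\ell)+o(1).\tag{26}$$

Equation (26) is a strong Szegő theorem for diffeomorphisms. The thickness and the Loewner energy enter with signs opposite to those in Eq. (10).

For the proof, we start from
$$\langle0|U_g|0\rangle=\frac1{Z_N}\int\prod_{i<j}|e^{ia_i}-e^{ia_j}|^\lambda|e^{ib_i}-e^{ib_j}|^\lambda\prod_i g'(a_i)^{1/2}\,da_i,\qquad b_i=g(a_i).$$
Let $\sigma=d\arg w/2\pi$, a signed measure of total mass 1. Writing $\ln[F(z)/z]=\ln F'(0)+\sum_kc_kz^k$, we have
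$$d\arg w/da=1+{\rm Re}\sum_kkc_ke^{ika}.$$
Termwise integration, and the same computation for $G$, give

$$\int\ln|e^{ia}-e^{ia'}|\,d\sigma'=-\frac12\ln\Big|\frac w{F'(0)}\Big|,\qquad \int\ln|e^{ib}-e^{ib'}|\,d\sigma'=\frac12\ln\Big|\frac w{G'(\infty)}\Big|.\tag{27}$$

The sum of these two potentials is the constant $-\theta/2$.

Write $\mathcal E$ for the logarithmic energy on the unit circle. The empirical measure of the circular ensemble obeys a large deviation principle with speed $N^2$ and rate $\lambda\mathcal E$ [17]. The overlap is the ensemble average of
$$\exp\Big[\frac\lambda2\sum_{i,j}\ln\Big|\frac{e^{ib_i}-e^{ib_j}}{e^{ia_i}-e^{ia_j}}\Big|+O(N)\Big],$$
and the kernel here is continuous, including on the diagonal. By Varadhan's lemma and Eq. (27), the limit in Eq. (25) equals
$$-\frac\lambda2\min_\mu\big[\mathcal E(\mu)+\mathcal E(g_*\mu)\big]=-\frac\lambda4\theta-\frac\lambda2\min_\mu\big[\mathcal E(\mu-\sigma)+\mathcal E(g_*(\mu-\sigma))\big],$$
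where $\mu$ ranges over probability measures. The minimum is attained, by compactness and lower semicontinuity. The last bracket is nonnegative and vanishes only for $\mu=\sigma$. So equality holds exactly when $\sigma\ge0$.

If $\sigma$ is strictly positive, we change variables to $x$. The overlap takes the form of the middle expression in Eq. (14), with $\ell$ replaced by $\tilde\ell$ and
$$W=\frac12\ln\frac{|e^{ia}-e^{ia'}|\,|e^{ib}-e^{ib'}|}{|e^{ix}-e^{ix'}|^2}.$$
By Eq. (27), the mean of $W$ over $x'$ is $-\theta/4$. This gives the first two terms of Eq. (26).

For the other two, we have $1-\mathsf W=\frac12(\mathsf C[e^{ia}]+\mathsf C[e^{ib}])$. Conformal invariance of the Dirichlet integral on each side of $\Gamma$, together with Eq. (19), gives
$$\mathsf C[w]^{-1}=\tfrac12\big(\mathsf C[e^{ia}]^{-1}+\mathsf C[e^{ib}]^{-1}\big).$$
Conjugating by $\mathsf S$ and using Eq. (20), we obtain

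$$1-\mathsf W=\mathsf S\,\mathsf C[w]^{-1}\mathsf S^{-1}.\tag{28}$$

Thus $\det(1-\mathsf W)=e^{I^L/12}$. (Determinant formulas for $I^L$ in terms of the welding are studied in Ref. [18].) The charge $du$ has coordinates $\pm\pi\mathsf S\mathsf u$, so
$$\mathsf u\cdot(1-\mathsf W)^{-1}\mathsf u=\pi^{-2}\mathcal E_\Gamma(du).$$
Equation (16) now completes the proof of (C).

For a single harmonic, $f=\sin kr$ with integer $k\ge1$, all the terms in (A) are elementary. Put $\alpha=ks/2$. The flow is
$$\tan(k\gamma_s/2)=e^{-i\alpha}\tan(kr/2),$$
so $s_*=\pi/k$, and $w^k$ runs over a circle of radius $\sec\alpha$ through $\pm1$. Up to rotations,
$$F(z)^k=\frac{z^k\cos\alpha}{1-z^k\sin\alpha},\qquad G(z)^k=\frac{z^k+\sin\alpha}{\cos\alpha}.$$
Moreover $|\gamma_s'|^{-2}=1-\sin^2\alpha\sin^2kr$ and $dx/dr=|\gamma_s'|^2\cos\alpha$. From these one finds
$$\theta=-\tfrac2k\ln\cos\alpha,\qquad I^L=-4\big(k-\tfrac1k\big)\ln\cos\alpha,$$
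$$\bar\ell=-2\ln\cos\tfrac\alpha2,\qquad\mathcal D(\ell)=-2k\ln\big(1-\tan^4\tfrac\alpha2\big).$$
Therefore

$$\begin{aligned}\ln\langle0|e^{sJ}|0\rangle={}&-\Big(\frac{\lambda N^2}{2k}+\frac{k^2-1}{6k}\Big)\ln\cos\frac{ks}2-2(1-\lambda)N\ln\cos\frac{ks}4\\&-\frac{k(1-\lambda)^2}{2\lambda}\ln\Big(1-\tan^4\frac{ks}4\Big)+o(1).\end{aligned}\tag{29}$$

The rate in Eq. (11) is

$$sy-\Lambda(s)=\frac{2y}k\arctan\frac{4y}\lambda-\frac\lambda{4k}\ln\Big(1+\frac{16y^2}{\lambda^2}\Big).\tag{30}$$

This is the rate function of a generalized hyperbolic secant law. That family of laws also appears in the conformal field theory example of Ref. [5].

At the free-fermion point $\lambda=1$ there is also a bound at finite size. For every real trigonometric polynomial $f$, every $|s|<s_*$ and every even $N$,

$$1\le e^{-N^2\theta/4}\langle0|e^{sJ}|0\rangle\le e^{I^L/24}.\tag{31}$$

To see this we use Szegő's extremal argument (compare Ref. [7]) at both $0$ and $\infty$. For $N=2M$, Andréief's identity turns Eq. (8) into the Gram determinant of $w^{-M},\dots,w^{M-1}$ in $L^2(\Gamma_s,|dw|/2\pi)$.

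Adjoining $w^M$ multiplies the determinant by $\|Q\|^2$, for some Laurent polynomial $Q$ with highest term $w^M$. The function $z^{-M}Q(G(z))\sqrt{G'(z)}$ is analytic in $|z|>1$, including $\infty$. Hence $\|Q\|^2\ge|G'(\infty)|^{2M+1}$. In the same way, adjoining $w^{-M-1}$ gives a factor of at least $|F'(0)|^{-2M-1}$.

So the middle expression in Eq. (31) is nondecreasing in $M$. It equals 1 at $M=0$ and tends to $e^{I^L/24}$ by (A), which proves the bound. For $f=\sin r$ the Loewner energy vanishes. We then get $\langle0|e^{sJ}|0\rangle=[\cos(s/2)]^{-N^2/2}$ exactly, for every even $N$.

In conclusion, the current-density mapping of Ref. [3] is completed, at the level of distributions, by a mapping of currents to contours, summarized in Table I. For every $\lambda>0$ and every fixed trigonometric polynomial $f$ that changes sign, it gives the probability density of the current from its Gaussian center to values of order $N^2$. Its real-time form gives the overlap of the ground state with its smooth deformations, and shows that the decay rate departs from $\lambda\theta/4$ exactly when the welding contour ceases to be star-shaped. We have not treated profiles $f$ that vary on the interparticle scale, nor the subleading terms of the overlap when strict star-shapedness fails.

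---

[1] F. J. Dyson, J. Math. Phys. **3**, 140 (1962).

[2] B. Sutherland, Phys. Rev. A **4**, 2019 (1971); **5**, 1372 (1972).

[3] N. Taniguchi, B. S. Shastry and B. L. Altshuler, Phys. Rev. Lett. **75**, 3724 (1995).

[4] G. A. Goldin, J. Math. Phys. **12**, 462 (1971).

[5] C. J. Fewster and S. Hollands, arXiv:1805.04281.

[6] K. Gawędzki and K. K. Kozlowski, arXiv:1906.04276.

[7] K. Johansson, arXiv:2110.11032.

[8] P. Wiegmann and A. Zabrodin, arXiv:2111.09941.

[9] K. Courteaut and K. Johansson, arXiv:2304.09726.

[10] Ch. Pommerenke, *Boundary Behaviour of Conformal Maps* (Springer, 1992), Chap. 3.

[11] This quantity is a Kähler potential on the space of circle diffeomorphisms modulo rotations: A. A. Kirillov and D. V. Yuriev, Funct. Anal. Appl. **21**, 284 (1987). For the name, see arXiv:2107.01788.

[12] L. A. Takhtajan and L.-P. Teo, Mem. Amer. Math. Soc. **183**, No. 861 (2006); Y. Wang, Invent. Math. **218**, 573 (2019).

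[13] T. Jiang and S. Matsumoto, Ann. Probab. **43**, 3279 (2015).

[14] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford, 1995), Chap. VI, Eqs. (10.36) and (10.37).

[15] S. Nag and D. Sullivan, Osaka J. Math. **32**, 1 (1995).

[16] A. A. Kirillov, Funct. Anal. Appl. **21**, 122 (1987).

[17] F. Hiai and D. Petz, *The Semicircle Law, Free Random Variables and Entropy* (AMS, 2000), Chap. 5; T. Bloom, N. Levenberg and F. Wielonsky, Comput. Methods Funct. Theory **15**, 555 (2015).

[18] S. Fan, F. Viklund and Y. Wang, arXiv:2604.16737.

**TABLE I.** Correspondence between current statistics in the CSM and the geometry of contours.

| CSM | Contour |
|---|---|
| state $e^{sJ/2}\psi_0$ | imaginary-time image $\Gamma_s$ of the ring |
| limiting particle distribution in that state | mean of the two harmonic measures |
| $N^2$ term of the cumulant generating function | $\lambda\theta/4$ |
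| constant term at $\lambda=1$ | $I^L/24$ |
| limiting slope of the rate function | time $s_*$ at which $\Gamma_s$ reaches $0$ or $\infty$ |
| overlap of $\psi_0$ with $U_g\psi_0$ | welding contour of $g$ |
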